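# Clone MCMC with an Unknown Precision: Locking at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clone MCMC as a block of a hierarchical sampler, with one precision parameter updated by small random-walk Metropolis steps. We consider uniformly well-conditioned models of growing dimension, started in the stable range and run for a stretched-exponential time. The sampled precision asymptotically never crosses the value at which the clone iteration becomes unstable, and for data drawn from the model we identify its limit. This limit can be the instability threshold itself. Past a critical point it no longer depends on the true noise level, and a vanishing fraction of the modes carries a macroscopic oscillation. For deconvolution of a wide box blur under a white Gaussian prior, this locked phase exists for volumes but not for fully observed images. It exists in every dimension when pixels are missing at random.

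## 1 Introduction

Large Gaussian vectors often have to be simulated inside a sampler that also updates a noise level or a regularization weight. Exact samplers based on matrix splitting [2] are hard to parallelize, which has motivated approximate ones such as Hogwild [3] and the clone MCMC algorithm of Bărbos, Caron, Giovannelli and Doucet [1]; see [4] for a review. Hierarchical inference is one of the motivations given in [1], but the analysis there keeps the precision matrix fixed. In that case the chain either converges, with the correct mean and an inflated covariance, or it is unstable.

In this paper, we ask what happens when the precision is sampled too, and in particular when the data call for a value at which the clone iteration is unstable. We treat random-walk Metropolis updates of one precision, for well-conditioned high-dimensional models and a stable start. The instability does not make the precision run away. It can instead hold the precision at the stability threshold. The trace of the precision then looks converged, at a value that is set by the tuning parameter and the design and does not respond to the true noise level.

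Existing analyses of hierarchical samplers, such as [5, 6], use updates that preserve the conditional distributions. Clone MCMC is a preconditioned unadjusted Langevin step, and the closest results concern parameter estimation with such steps [7, 8]. They take the step small enough to ensure stability, and they bound the resulting error from above. For Gaussian models we find the limiting error exactly, and we allow the true parameter to lie in the unstable range.

The feedback involved is related to the edge of stability of gradient descent, observed in [9]. It was analysed for one unstable direction in [10] and described informally for several in [11]. Our proofs need no eigenvalue gap and no commutation between the matrices. The phase transition is analogous to condensation in the spherical model [12] and in a Bose gas with impurities [13]. To our knowledge it has not been identified for a sampling algorithm.

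Section 2 sets out the model and the assumptions. Section 3 determines the limit of the precision, and Section 4 describes the locked phase. Section 5 considers two other updates of the precision, one of which removes the error in the stable range. Section 6 gives the phase diagram for inpainting-deconvolution.

## 2 Background on clone MCMC and hierarchical Gaussian models

Let $H\in\mathbb R^{n\times d}$, $G=H^{\mathsf T}H$ and $Q\succeq0$. The target is

$$\pi(x,\gamma)\propto\pi_0(\gamma)\,\gamma^{n/2}\exp\Big\{-\frac\gamma2|Hx-y|^2-\frac12x^{\mathsf T}Qx+b^{\mathsf T}x\Big\},\qquad\gamma\in\Gamma=[\gamma_-,\gamma_+]\subset(0,\infty).$$

We think of $\gamma$ as the noise precision. Exchanging the roles of the two quadratic terms gives an unknown prior precision. Given $\gamma$, the vector $x$ is Gaussian with precision $J_\gamma=Q+\gamma G$, potential vector $h_\gamma=b+\gamma H^{\mathsf T}y$ and mean $\mu_\gamma=J_\gamma^{-1}h_\gamma$.

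Write $D_Q$ and $D_G$ for the diagonal parts of $Q$ and $G$. The splitting of [1] uses $M_\gamma=D_Q+\gamma D_G+2\eta I$, with $\eta\ge0$. One iteration of the hierarchical sampler has two steps.

1. Propose $\gamma'$ uniformly in $[\gamma_t-\delta,\gamma_t+\delta]$. Set $\gamma_{t+1}=\gamma'$ with probability $1\wedge\pi(X_t,\gamma')/\pi(X_t,\gamma_t)$, and otherwise set $\gamma_{t+1}=\gamma_t$.
2. With $\gamma=\gamma_{t+1}$ and an independent $\xi_t\sim\mathcal N(0,I)$, make the clone transition

$$X_{t+1}=X_t-M_\gamma^{-1}(J_\gamma X_t-h_\gamma)+\sqrt2\,M_\gamma^{-1/2}\xi_t.\tag{1}$$

Stability is governed by the symmetric matrices

$$A_\gamma=I-M_\gamma^{-1/2}J_\gamma M_\gamma^{-1/2},\qquad R_\gamma=2M_\gamma-J_\gamma=R_0-\gamma(G-2D_G),$$

which satisfy $I+A_\gamma=M_\gamma^{-1/2}R_\gamma M_\gamma^{-1/2}$. We call

$$\gamma_c=\sup\{\gamma:R_\gamma\succ0\}$$

the *edge*; it may be infinite. For frozen $\gamma<\gamma_c$, the stationary covariance of (1), found in [1, Theorem 1], can be written

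$$M_\gamma^{-1/2}\,2(I-A_\gamma^2)^{-1}M_\gamma^{-1/2}=J_\gamma^{-1}+R_\gamma^{-1}.\tag{2}$$

We consider a sequence of models with $d\to\infty$.

**Assumption A.** The parameter $\eta$, the interval $\Gamma$ and the prior $\pi_0$ are fixed, and $\log\pi_0$ is Lipschitz on $\Gamma$. For some constant $K$:

- $K^{-1}\le n/d\le K$, $\ \|H\|,\|Q\|\le K$, and $|y|,|b|,|X_0|\le K\sqrt d$;
- $J_{\gamma_-}\succeq K^{-1}I$ and $R_0\succeq K^{-1}I$;
- $\gamma_0\in\Gamma$ and $\gamma_0\le\gamma_c-K^{-1}$;
- $d\delta\to\infty$ and $\delta\le Kd^{-1/2}$.

The condition on $R_0$ holds, for instance, if $\eta>0$ and $Q$ is diagonally dominant. We do not assume stability throughout $\Gamma$. The last condition includes the usual proposal scale $\delta\asymp n^{-1/2}$.

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities in Assumption A. "With high probability" means with probability tending to one. We follow the chain up to time $t_d=\exp(d^{1/5})$, and $o(1)$ terms are uniform in time.

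## 3 High-dimensional limit of the precision

Assumption A is in force in this section and the next. Define

$$z_t=M_{\gamma_t}^{1/2}(X_t-\mu_{\gamma_t}),\qquad s_t=1-\frac{\gamma_t}n|HX_t-y|^2,\qquad H_\gamma=HM_\gamma^{-1/2},$$

and write $A_t=A_{\gamma_t}$.

**Lemma 1.** *Let $\gamma\in\Gamma$ and $0<\epsilon\le1$.*

*(a) $A_\gamma$, $M_\gamma^{\pm1/2}$ and $\mu_\gamma/\sqrt d$ are bounded by $C$ and are $C$-Lipschitz in $\gamma$. Moreover $A_\gamma\preceq(1-c)I$.*

*(b) If $\gamma\le\gamma_c-\epsilon$, then $\|A_\gamma\|\le1-c\epsilon$. If $\gamma\le\gamma_c+\epsilon$, then $\|A_\gamma\|\le1+C\epsilon$. If $\gamma\ge\gamma_c+\epsilon$, then $A_\gamma$ has an eigenvalue at most $-1-c\epsilon$.*

*(c) For every $z$, $\ |A_\gamma z|\le(1-c)|z|+C|H_\gamma z|$.*

*Proof.* Part (a) holds because $J_\gamma$ and $M_\gamma$ are affine in $\gamma$ with spectra in $[c,C]$.

For (b), if $\gamma+\epsilon\le\gamma_c$, then $R_{\gamma+\epsilon}\succeq0$, and so $R_\gamma\succeq\frac\epsilon{\gamma+\epsilon}R_0$. This gives the first claim. The second follows from the first and (a). For the third, a nonzero $u\in\ker R_{\gamma_c}$ satisfies $u^{\mathsf T}R_\gamma u=-(\gamma/\gamma_c-1)\,u^{\mathsf T}R_0u$.

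For (c), let $\widetilde Q=M_\gamma^{-1/2}QM_\gamma^{-1/2}$. Since $2M_\gamma-Q\succeq R_0$, we have $0\preceq\widetilde Q\preceq(2-c)I$. Hence

$$|(I-\widetilde Q)z|^2\le|z|^2-c\,z^{\mathsf T}\widetilde Qz.$$

By (a), $z^{\mathsf T}\widetilde Qz\ge c|z|^2-\gamma|H_\gamma z|^2$. The claim follows because $A_\gamma=I-\widetilde Q-\gamma H_\gamma^{\mathsf T}H_\gamma$. □

By (1) and Lemma 1(a),

$$z_{t+1}=A_tz_t+\sqrt2\,\xi_t+e_t,\qquad|e_t|\le C\delta(|z_t|+\sqrt d).\tag{3}$$

Let $v_t$ be the conditional mean of $\gamma_{t+1}-\gamma_t$ given the history at time $t$. A proposal $\gamma_t+u\in\Gamma$ has log acceptance ratio $\frac{nu}{2\gamma_t}(s_t+o(1))$. Suppose $|s_t|\ge\epsilon$ for a fixed $\epsilon>0$. Proposals in $\Gamma$ with the sign of $s_t$ are then accepted, and the others are accepted with probability at most $e^{-c\epsilon n|u|}$. As $n\delta\to\infty$, we obtain

$$|v_t|\le\frac\delta4\ \text{ always},\qquad v_t=\pm\Big(\frac14-o(1)\Big)\delta\ \text{ if }\pm s_t\ge\epsilon\text{ and }\gamma_t\pm\delta\in\Gamma.\tag{4}$$

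Set $w=\lceil d^{1/4}\rceil$, so that $\delta w\to0$. A *block* is a time interval $[jw,(j+1)w)$. By Gaussian concentration, Azuma's inequality and a union bound, with high probability

$$|\xi_t|\le2\sqrt d,\qquad\Big|\gamma_{t+w}-\gamma_t-\sum_{i=t}^{t+w-1}v_i\Big|\le\frac{\delta w}{\log d}\qquad\text{for all }t\le2t_d.\tag{5}$$

All pathwise estimates below are made on this event. For a constant $\Lambda\ge1$, put

$$r_t=\max(|z_t|,\Lambda\sqrt d),\qquad\ell_t=\log\frac{r_t}{\Lambda\sqrt d},$$

and call the time $t$ *small* if $\ell_t<1$. By (3) and (5),

$$|z_{t+1}-A_tz_t|\le3\sqrt d+C\delta r_t.\tag{6}$$

We first show that the state is usually large above the edge. This needs care: $e_t$ depends on the past noise, and it can be as large as the noise in a single unstable direction.

**Lemma 2.** *Fix $\epsilon\in(0,1]$ and let the constant $\Lambda$ be large enough. With high probability, every block that starts by time $t_d$ with $\gamma_t\ge\gamma_c+\epsilon$ contains at most $w/8$ small times.*

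*Proof.* By Lemma 1(b), there is $\sigma=\sigma(\epsilon)\in(0,1/4)$ such that $A_t$ has an eigenvalue at most $-1-4\sigma$ throughout the block. Take $\Lambda\ge C/\sigma^2$ with $C$ large, and put $\lambda_t=|A_tz_t|/r_t$. The constants $C_1,\dots,C_4$ may depend on $\epsilon$ and $\Lambda$.

*Growth persists once it has started.* Suppose $\lambda_t\ge1+3\sigma/2$. By (6), $r_{t+1}=|z_{t+1}|\ge(1+\sigma)r_t$. Cauchy–Schwarz gives $|A_t^2z_t|\,|z_t|\ge|A_tz_t|^2$, so $|A_t^2z_t|\ge\lambda_t|A_tz_t|$. Using (6) and $\|A_{t+1}-A_t\|\le C\delta$, we get

$$\lambda_{t+1}\ge\lambda_t-C\sqrt d/r_t-C\delta.$$

While $r_t$ grows geometrically, these losses total at most $C/(\sigma\Lambda)+C\delta w<\sigma/2$ within the block. Thus, if $\lambda_\tau\ge1+2\sigma$, then $\lambda_t\ge1+3\sigma/2$ for the rest of the block. No time in the block after $\tau+C/\sigma$ is then small.

*Growth starts with positive probability.* Choose a smooth, compactly supported $\varphi:\mathbb R\to[0,1]$ that vanishes on $[-1-3\sigma,\infty)$ and equals one on $[-C,-1-4\sigma]$, where $C$ bounds $\|A_\gamma\|$. For symmetric matrices $A$ and $A'$, Fourier inversion and the bound $\|e^{i\omega A}-e^{i\omega A'}\|\le|\omega|\,\|A-A'\|$ show that $\varphi$ is Lipschitz in operator norm. Therefore $V_i=|\varphi(A_i)z_i|$ satisfies

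$$V_{i+1}\ge|\varphi(A_i)(A_iz_i+\sqrt2\,\xi_i)|-C_1\delta r_i\ge(1+3\sigma)V_i+g_i-C_1\delta r_i.\tag{7}$$

Here $g_i$ is the component of $\sqrt2\,\varphi(A_i)\xi_i$ along $\varphi(A_i)A_iz_i$, or zero if that vector vanishes. Given the history at time $i$, it is a centred Gaussian of variance at most 2.

Let $t$ be a small time, so that $\delta r_t\le eK\Lambda$. As long as $\lambda_i<1+2\sigma$, (6) gives $r_{i+1}\le(1+5\sigma/2)r_i$, and hence $C_1\delta r_{t+j}\le C_2(1+5\sigma/2)^j$. Define

$$C_3=\sum_{j\ge1}\frac{4j+C_2(1+5\sigma/2)^j}{(1+3\sigma)^j},\qquad L=\lceil C_4\log d\rceil.$$

Let $u$ be a unit eigenvector for the lowest eigenvalue of $A_t$. Say that the trial at time $t$ *succeeds* if

$$|u^{\mathsf T}(A_tz_t+\sqrt2\,\xi_t)|\ge C_2+C_3+1\qquad\text{and}\qquad g_{t+j}\ge-4j\ \text{ for }1\le j<L.$$

Given the history at time $t$, the first condition has probability bounded below, since it concerns a Gaussian of variance 2. The second then fails with probability at most $\sum_je^{-4j^2}<1/2$. So the trial succeeds with conditional probability at least a constant $p_0>0$.

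After a success, (7) gives $V_{t+1}\ge C_3+1$. It then gives $V_{t+j+1}\ge(1+3\sigma)^j$ for $j<L$, as long as $\lambda_i$ stays below $1+2\sigma$ and the block has not ended. Over the same period,

$$V_{t+j+1}\le r_{t+j+1}\le e\Lambda\sqrt d\,(1+5\sigma/2)^{j+1}.$$

For large $C_4$ these bounds are incompatible at $j=L-1$. Hence, within $L$ steps, either the block ends or $\lambda_i$ reaches $1+2\sigma$.

Start a trial at the first small time of the block. Start each further trial at the first small time that is at least $L$ steps later. If the $j$-th trial succeeds, the block has at most $jL+C/\sigma$ small times. More than $w/8$ small times therefore requires $\lfloor w/(16L)\rfloor$ consecutive failures. This has probability at most $(1-p_0)^{\lfloor w/(16L)\rfloor}=o(1/t_d)$, and a union bound over blocks concludes. □

The next theorem shows that the edge acts as a ceiling for all data allowed by Assumption A.

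**Theorem 1.** *Under Assumption A, for every $\epsilon>0$, with high probability*

$$\gamma_t\le\gamma_c+\epsilon\quad\text{and}\quad|z_t|\le\sqrt d\,e^{\epsilon/\delta}\qquad\text{for all }t\le t_d.$$

*Proof.* If $\gamma_c\ge\gamma_++1$, Lemma 1(b) gives $|z_t|\le C\sqrt d$ and we are done. Assume $\gamma_c<\gamma_++1$. It suffices to take $\epsilon$ small and to prove the bounds with $C\epsilon$ in place of $\epsilon$. Choose $\Lambda\ge1/\epsilon$ so large that Lemma 2 applies and $\ell_0=0$. By (6) and Lemma 1(b),

$$\ell_{t+1}\le\ell_t+C\epsilon\qquad\text{whenever }\gamma_t\le\gamma_c+3\epsilon.\tag{8}$$

At a time that is not small, either the precision is pushed down or the state contracts:

- If $s_t\le-1$ and $\gamma_t\ge\gamma_-+\delta$, then $v_t=-(1/4-o(1))\delta$ by (4).
- Otherwise $\ell_{t+1}\le\ell_t-c_0$, with $c_0\in(0,1)$ independent of $\epsilon$. Indeed, if $s_t>-1$, then $|H_{\gamma_t}z_t|\le C\sqrt d$ and Lemma 1(c) applies. If $\gamma_t<\gamma_-+\delta$, then $\gamma_t\le\gamma_c-1/(2K)$ and Lemma 1(b) applies.

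Set $\Psi_t=\gamma_t+\delta\ell_t/c_0$, and consider a block in which $\gamma_t\le\gamma_c+3\epsilon$. Within it, $\Psi$ increases by at most $C\delta w=o(1)$. The quantity $v_t+\delta(\ell_{t+1}-\ell_t)/c_0$ is at most $(1/4+C\epsilon)\delta$ at small times, and at most $(-1/4+C\epsilon)\delta$ at the others. By (5),

$$\Psi\text{ decreases by at least }\delta w/8\text{ if the block has at most }w/8\text{ small times.}\tag{9}$$

We show by induction that $\Psi\le\gamma_c+5\epsilon/2$ at the start of every block. This holds at time zero. When it holds, $\gamma_t\le\gamma_c+3\epsilon$ throughout the block. If the block starts with $\Psi\le\gamma_c+2\epsilon$, the induction continues. Otherwise there are two cases at the start of the block.

- If $\gamma_t\ge\gamma_c+\epsilon$, then $\Psi$ decreases by Lemma 2 and (9).
- If $\delta\ell_t/c_0\ge\epsilon$, then (9) applies unless the block contains a small time. If it does, (8) gives $\ell\le1+C\epsilon w$ at the end of the block, so $\Psi$ decreases by at least $\epsilon-o(1)$.

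This proves $\gamma_t\le\gamma_c+3\epsilon$. Since $\Psi$ stays in a bounded interval, (9) also shows that a run of times that are not small has length at most $C/\delta$. By (8), $\ell_t\le1+C\epsilon/\delta$, which gives the second bound. □

Below the edge, the motion of the precision is determined by the functions

$$U(\gamma)=1-\frac\gamma n\Big(|H\mu_\gamma-y|^2+\operatorname{tr}(GJ_\gamma^{-1})\Big),\qquad W(\gamma)=\frac\gamma n\operatorname{tr}(GR_\gamma^{-1}),\qquad F=U-W.$$

The derivative of the log marginal likelihood is $nU(\gamma)/(2\gamma)$. The term $W$ comes from the excess covariance in (2).

**Lemma 3.** *For every $\epsilon\in(0,1]$, with high probability $|s_t-F(\gamma_t)|\le\epsilon$ at all times $t\in[w,t_d]$ for which $\gamma_t\le\gamma_c-\epsilon$.*

*Proof.* Let $t$ be such a time. For $\max(0,t-\epsilon/(2\delta))\le i\le t$ we have $\gamma_i\le\gamma_c-\epsilon/2$, and therefore

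$$|z_{i+1}|\le(1-c\epsilon)|z_i|+4\sqrt d.$$

Either this interval begins at time zero, or Theorem 1 bounds its initial state by $\sqrt d\,e^{o(1/\delta)}$. In both cases, for each fixed $L$ and all large $d$, we have $|z_i|\le C_\epsilon\sqrt d$ on $[t-L,t]$, with $C_\epsilon$ independent of $L$.

Put $\gamma=\gamma_{t-L}$ and $\zeta=\sqrt2\sum_{j=0}^{L-1}A_\gamma^j\xi_{t-1-j}$. Iterating (3) gives

$$|z_t-\zeta|\le\big(C_\epsilon(1-c\epsilon)^L+o(1)\big)\sqrt d.$$

Condition on any history at time $t-L$ with $\gamma\le\gamma_c-\epsilon/2$. Then $\zeta$ is centred Gaussian with covariance $2(I-A_\gamma^{2L})(I-A_\gamma^2)^{-1}$, whose norm is at most $C_\epsilon$. By Gaussian concentration, $|H\mu_\gamma-y+H_\gamma\zeta|$ is within $d^{1/4}$ of its root mean square, except with probability $o(1/t_d)$. By (2), its mean square is

$$\frac n\gamma\big(1-F(\gamma)\big)+O\big(C_\epsilon(1-c\epsilon)^{2L}d\big).$$

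Finally, $F$ is $C_\epsilon$-Lipschitz on the part of $\Gamma$ below $\gamma_c-\epsilon/2$. Take $L$ large and apply a union bound over $t$. □

Call a sequence $\hat\gamma=\hat\gamma(d)\in\Gamma$ with $\hat\gamma\le\gamma_c$ *attracting* if, for every $\epsilon>0$, there is $a>0$ such that for large $d$

$$\operatorname{sign}(\hat\gamma-\gamma)\,F(\gamma)\ge a\qquad\text{for all }\gamma\in\Gamma\text{ with }|\gamma-\hat\gamma|\ge\epsilon\text{ and }\gamma\le\gamma_c-\epsilon.$$

An attracting value need not be a zero of $F$. It can be the edge.

**Theorem 2.** *Suppose that Assumption A holds and that $\hat\gamma$ is attracting. Let $\bar\gamma_t$ move from $\gamma_0$ to $\hat\gamma$ at speed $\delta/4$ and then stay there. Then $\max_{t\le t_d}|\gamma_t-\bar\gamma_t|\to0$ in probability.*

*Proof.* Fix $\epsilon<1/(4K)$. Consider a block, other than the first, that starts with $|\gamma_t-\hat\gamma|\ge2\epsilon$ and $\gamma_t\le\gamma_c-2\epsilon$. By Lemma 3, (4) and (5), the precision moves by $(1/4+o(1))\delta w$ towards $\hat\gamma$ during this block.

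The chain therefore follows $\bar\gamma_t$, with error $o(1)$, until it comes within $2\epsilon$ of $\hat\gamma$. It moves by $o(1)$ in any block, so afterwards it cannot fall below $\hat\gamma-3\epsilon$. If $\hat\gamma\le\gamma_c-5\epsilon$, it cannot exceed $\hat\gamma+3\epsilon$ for the same reason. Otherwise Theorem 1 keeps it below $\hat\gamma+6\epsilon$. □

When the data come from the model, the attracting value solves one explicit equation.

**Corollary 1.** *In addition to Assumption A, let $b=0$ and $Q\succeq K^{-1}I$. Let $y\sim\mathcal N(0,P+I/\gamma^\circ)$, where $P=HQ^{-1}H^{\mathsf T}$ and the true precision $\gamma^\circ$ is fixed. Put $S(\gamma)=n^{-1}\operatorname{tr}(I+\gamma P)^{-2}$. The equation*

$$\frac\gamma{\gamma^\circ}+\frac{W(\gamma)}{S(\gamma)}=1\tag{10}$$

*has a unique root $\hat\gamma\in(0,\gamma_c)$. If $\hat\gamma\in\Gamma$, the conclusion of Theorem 2 holds.*

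*Proof.* The function $S$ is nonincreasing, and $S\ge c$ on $\Gamma$. The function

$$W(\gamma)=n^{-1}\operatorname{tr}\big[G(R_0/\gamma+2D_G-G)^{-1}\big]$$

is nondecreasing and tends to zero as $\gamma\downarrow0$. If $\gamma_c<\infty$, it diverges at $\gamma_c$, because a nonzero $u\in\ker R_{\gamma_c}$ satisfies $\gamma_c|Hu|^2\ge u^{\mathsf T}R_0u>0$. This gives existence and uniqueness of the root.

By the Woodbury identity, $I-\gamma HJ_\gamma^{-1}H^{\mathsf T}=(I+\gamma P)^{-1}$. Therefore

$$U(\gamma)=\frac1n\Big[\operatorname{tr}(I+\gamma P)^{-1}-\gamma\,y^{\mathsf T}(I+\gamma P)^{-2}y\Big].$$

This has mean $(1-\gamma/\gamma^\circ)S(\gamma)$ and variance $O(1/n)$. With high probability $|y|=O(\sqrt d)$, as Assumption A requires, and $U$ is then uniformly Lipschitz on $\Gamma$. Hence, uniformly on $\Gamma$ and in probability,

$$U(\gamma)=(1-\gamma/\gamma^\circ)S(\gamma)+o(1).\tag{11}$$

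Thus $F=S\cdot(1-\gamma/\gamma^\circ-W/S)+o(1)$. The bracket decreases at rate at least $1/\gamma^\circ$, so its root is attracting. □

By (11), the exact posterior concentrates at $\gamma^\circ$ when $\gamma^\circ\in\Gamma$. The limiting relative error of the sampler is therefore $W(\hat\gamma)/S(\hat\gamma)$.

## 4 Condensation at the edge

For fixed $d$, the function $W$ diverges at a finite edge. As $d$ grows, this divergence can be confined to a shrinking interval. The ordinary fluctuations of the chain then give too small a residual to stop the precision from rising. We show that the missing residual is supplied by the modes of $A_{\gamma_c}$ with eigenvalue close to $-1$. These are the modes whose sign the iteration reverses at every step.

**Theorem 3.** *Suppose that Assumption A holds and that $\gamma_c\le\gamma_+-K^{-1}$. Suppose there is $\Delta>0$ such that, for every $\epsilon>0$ and all large $d$, $F\ge\Delta$ on $[\gamma_-,\gamma_c-\epsilon]$. Then Theorem 2 applies with $\hat\gamma=\gamma_c$.*

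*Fix a small $\sigma>0$, and let $\Pi$ be the spectral projector of $A_{\gamma_c}$ on $[-1,-1+\sigma]$. Let $\tau\le t_d$ satisfy $\delta\tau\to\infty$. With constants independent of $\sigma$:*

*(a) $\operatorname{rank}\Pi\le C\sigma d$ for large $d$;*

*(b) with high probability, $|\Pi z_t|\ge c\Delta\sqrt d$ for a fraction at least $1/2-o(1)$ of the times $t\le\tau$.*

*Proof.* The first claim is immediate from the definition of an attracting value. For fixed $L$, define

$$E_L(\gamma)=\frac\gamma n\Big(|H\mu_\gamma-y|^2+2\sum_{j=0}^{L-1}\operatorname{tr}(H_\gamma A_\gamma^{2j}H_\gamma^{\mathsf T})\Big).$$

This function is Lipschitz uniformly in $d$, and it is at most $1-F$ below the edge. Hence

$$E_L(\gamma_c)\le1-\Delta+o(1).\tag{12}$$

By Lemma 1(c), each unit eigenvector $u$ in the range of $\Pi$ has $|H_{\gamma_c}u|\ge c$. For $L=\lceil1/\sigma\rceil$, it contributes at least $c/(\sigma n)$ to $E_L(\gamma_c)$. This proves (a).

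For (b), write $A=A_{\gamma_c}$. Take $\Lambda$ large and $L=\lceil2\sigma^{-1}\log\Lambda\rceil$, so that $\|A^L(I-\Pi)\|\le\Lambda^{-2}$. By Theorem 2, $\gamma_t=\gamma_c+o(1)$ after a time $t_0=O(1/\delta)$. From then on,

$$z_{t+1}=Az_t+\sqrt2\,\xi_t+o(r_t),\qquad\ell_{t+1}-\ell_t\le3/\Lambda+o(1).$$

We have $\ell_t\ge0$, and $\ell_{t_0}=o(\tau)$ by Theorem 1. So the downward increments of $\ell$ on $[t_0,\tau]$ total at most $(3/\Lambda+o(1))\tau$. It follows that $r_{t-L}\le e\,r_t$ for all but a fraction $3L/\Lambda+o(1)$ of the times. Call $t\ge t_0+L$ *regular* if this inequality holds. At a regular time,

$$|(I-\Pi)z_t-\zeta_t|\le(e\Lambda^{-2}+o(1))\,r_t,\qquad\zeta_t=\sqrt2\,(I-\Pi)\sum_{j=0}^{L-1}A^j\xi_{t-1-j}.\tag{13}$$

By Gaussian concentration and (12), with high probability and for all these times,

$$|\zeta_t|\le C\sqrt{d/\sigma},\qquad\frac{\gamma_c}n\,|H\mu_{\gamma_c}-y+H_{\gamma_c}\zeta_t|^2\le1-\Delta+o(1).$$

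Suppose that $t$ is regular and $|\Pi z_t|\le\sqrt d$. For large $\Lambda$, (13) forces $r_t=\Lambda\sqrt d$. The triangle inequality then gives

$$\sqrt{1-s_t}\le\sqrt{1-\Delta}+C|\Pi z_t|/\sqrt d+C/\Lambda+o(1).$$

Thus, at a regular time, $|\Pi z_t|<c\Delta\sqrt d$ implies $s_t\ge\Delta/4$.

Let $f$ be the fraction of times in $[t_0,\tau]$ at which $s_t\ge\Delta/4$. By (4) and (5),

$$\gamma_\tau-\gamma_{t_0}\ge\frac{\delta\tau}4\big(f-(1-f)-o(1)\big).$$

The left side is bounded and $\delta\tau\to\infty$, so $f\le1/2+o(1)$. Since $L/\Lambda\to0$ as $\Lambda\to\infty$, part (b) follows. □

## 5 Comparison with other updates of the precision

The error in (10) arises because the precision is fitted to a single clone. For a Gaussian target, the average of two consecutive Langevin iterates has the exact stationary covariance; this is the Gaussian exactness of the Leimkuhler–Matthews scheme [14]. It gives a remedy when all of $\Gamma$ is stable.

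**Proposition 1.** *Take the model and data of Corollary 1, with $\gamma^\circ\in\Gamma$ and $\gamma_+\le\gamma_c-K^{-1}$. For $t\ge1$, let the Metropolis step use $(X_{t-1}+X_t)/2$ in place of $X_t$. Then the conclusion of Theorem 2 holds with $\hat\gamma=\gamma^\circ$.*

*Proof.* Define $s_t$ using the average. Equations (3)–(5) are unchanged, and Lemma 1(b) gives $|z_t|\le C\sqrt d$. In the proof of Lemma 3, replace $z_t$ by $(z_{t-1}+z_t)/2$. The limiting covariance becomes

$$\tfrac14\big[2(I+A_\gamma)^2(I-A_\gamma^2)^{-1}+2I\big]=(I-A_\gamma)^{-1},$$

so $F$ is replaced by $U$. By (11), $\gamma^\circ$ is attracting for $U$, and the proof of Theorem 2 applies. □

One can also draw the precision from its conjugate conditional. Such draws need not make small moves, and we have not proved Theorems 1–3 for them. The feedback does, however, still prevent divergence.

**Proposition 2.** *Fix $d$, and suppose $Q\succ0$ and $R_0\succ0$. Give $\gamma$ a Gamma prior on $(0,\infty)$, with shape $\alpha>0$ and rate $\beta>0$. Replace the Metropolis step by a draw from $\pi(\gamma\mid X_t)$. Then $(X_t)$ is geometrically ergodic for every $H$ and $y$.*

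*Proof.* Given $X_t=x$, the precision is Gamma with shape $\alpha+n/2$ and rate $\beta+|Hx-y|^2/2$. These laws are tight uniformly in $x$, and $\mathbb E[\gamma\mid x]\,|Hx-y|$ is bounded. Write (1) as

$$X_{t+1}=(I-M_\gamma^{-1}Q)x+M_\gamma^{-1}\big(b-\gamma H^{\mathsf T}(Hx-y)\big)+\sqrt2\,M_\gamma^{-1/2}\xi_t.$$

Use the norm $|x|_Q=(x^{\mathsf T}Qx)^{1/2}$. Since $0\prec Q\prec2M_\gamma$, the matrix $I-M_\gamma^{-1}Q$ has norm below one, and this norm is continuous in $\gamma\ge0$. By tightness,

$$\mathbb E\big[|X_{t+1}|_Q\mid X_t=x\big]\le\theta|x|_Q+C'$$

for some $\theta<1$ and $C'<\infty$. The transition density is positive and bounded below on compact sets. The chain is therefore irreducible and aperiodic, and compact sets are small. Together with the drift inequality, this implies geometric ergodicity [15, Chapter 15]. □

## 6 Application to image inpainting-deconvolution

Consider a periodic grid with $d=m^\nu$ pixels, where the spatial dimension $\nu$ is fixed and $m\to\infty$. Let $B$ average over a centred cube of odd side $k\ge3$, which contains $\kappa=k^\nu$ pixels. Each pixel is missing independently with probability $p\in[0,1)$, and $T$ selects the observed ones. Take $H=TB$, $b=0$ and $Q=qI$ with $q>0$. Draw $y$ from the model with noise precision $\gamma^\circ$, and set

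$$\gamma_e=\frac{q+4\eta}{1-2/\kappa}.$$

**Theorem 4.** *In this model, $\gamma_c\to\gamma_e$ in probability, and the root of (10) converges in probability to a deterministic $\hat\gamma_\infty$. There is $\gamma_\star\in(\gamma_e,\infty]$ such that:*

- *for $\gamma^\circ<\gamma_\star$, the limit $\hat\gamma_\infty$ is below $\gamma_e$ and is strictly increasing in $\gamma^\circ$;*
- *for $\gamma^\circ\ge\gamma_\star$, the limit is $\hat\gamma_\infty=\gamma_e$.*

*(a) If $p=0$ and $\nu\le2$, then $\gamma_\star=\infty$.*

*(b) If $p>0$ or $\nu\ge3$, then $\gamma_\star\le(1+C'/\kappa)\gamma_e$ for all large $k$, where $C'$ depends only on $\nu,p,q,\eta$.*

*Suppose also that Assumption A holds, and that $\hat\gamma_\infty$ and $\gamma_e$ lie in the interior of $\Gamma$. Then the conclusion of Theorem 2 holds with $\hat\gamma=\hat\gamma_\infty$. For $\gamma^\circ>\gamma_\star$, the conclusions of Theorem 3 hold as well.*

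*Proof.* *The edge.* Each row of $H$ has $\kappa$ nonzero entries, so $G\preceq\kappa D_G$ by Cauchy–Schwarz. Since $R_0=(q+4\eta)I$,

$$R_\gamma/\gamma\succeq(1-2/\kappa)\big((\gamma_e/\gamma)I-G\big).\tag{14}$$

As $G\preceq I$, this gives $\gamma_c\ge\gamma_e$. Conversely, with high probability there is a fully observed cube of any fixed side $a$. Its indicator $u$ satisfies $u^{\mathsf T}Gu\ge(1-O(k/a))|u|^2$, while $D_G\preceq I/\kappa$. Letting $a$ grow gives $\gamma_c\to\gamma_e$.

*The limiting equation.* Fix $\gamma<\gamma_e$. By (14), the matrices inverted in $W$ and $S$ have spectra in a fixed compact subset of $(0,\infty)$. Approximating the inverses by polynomials expresses $W$ and $S$, to any accuracy, through averages of local functions of the mask. By the law of large numbers, they converge in probability to deterministic functions $W_\infty$ and $S_\infty$. These are monotone and locally Lipschitz. Put

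$$\theta=\lim_{\gamma\uparrow\gamma_e}\frac{W_\infty(\gamma)}{S_\infty(\gamma)}\in(0,\infty],\qquad\gamma_\star=\begin{cases}\gamma_e/(1-\theta),&\theta<1,\\ \infty,&\theta\ge1.\end{cases}$$

If $\gamma^\circ<\gamma_\star$, the limit of (10) has a unique root below $\gamma_e$, and this root is strictly increasing in $\gamma^\circ$. The roots for finite $d$ converge to it by monotonicity.

If $\gamma^\circ\ge\gamma_\star$, the limiting left side of (10) is below one at every $\gamma<\gamma_e$. The roots then converge to $\gamma_e$, since they lie below $\gamma_c$. When $\gamma^\circ>\gamma_\star$, (11) gives the hypothesis of Theorem 3 with $\Delta=c(1-\theta-\gamma_e/\gamma^\circ)$. Together with Corollary 1, this proves the statements about the sampler.

It remains to estimate $\theta$. Since $\operatorname{tr}(HH^{\mathsf T})=n/\kappa$, we have

$$1-\frac{2\gamma_e}{q\kappa}\le S_\infty\le1.\tag{15}$$

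Let $(Z_j)$ be the random walk on $\mathbb Z^\nu$ with transition matrix $B^2$, started at zero. By [16], a sum of $N\ge3$ independent uniform variables on $k\ge2$ consecutive integers has atoms of mass at most $\sqrt{6/(\pi(k^2-1)N)}$. For $N=2$ the largest atom is $1/k$. Hence, for $j\ge1$,

$$\sup_x\mathbb P(Z_j=x)\le\Big(\frac{1.04}{k\sqrt j}\Big)^\nu.\tag{16}$$

*Complete observations.* If $p=0$, then $R_\gamma/\gamma=(1+\sigma)I-B^2$, where $\sigma\downarrow0$ as $\gamma\uparrow\gamma_e$. Expanding the inverse gives

$$W_\infty(\gamma_e-)=\sum_{j\ge1}\mathbb P(Z_j=0).$$

For $\nu\le2$ the walk is recurrent and the sum is infinite, which proves (a). For $\nu\ge3$ the sum is $O(1/\kappa)$ by (16).

*Missing pixels.* Let $p>0$. By (14) and $\kappa\ge3$,

$$W(\gamma)\le\frac3n\sum_{j\ge1}(\gamma/\gamma_e)^j\operatorname{tr}\big[(TB^2T^{\mathsf T})^j\big].$$

The trace sums the probabilities of closed walks that visit only observed pixels. Let $\rho_j$ be the number of distinct points among $Z_0,\dots,Z_{j-1}$. The last step closes the walk with conditional probability at most $1/\kappa$, and $n/d\to1-p$. Therefore

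$$W_\infty(\gamma_e-)\le\frac3\kappa\sum_{j\ge1}\mathbb E\,(1-p)^{\rho_j-1}.$$

By (16), from any starting point the walk lies in a given set of $\rho$ points after $4\rho^2$ steps with probability at most $1/2$. The expected number of indices $j$ with $\rho_j=\rho$ is thus at most $8\rho^2$. It follows that

$$W_\infty(\gamma_e-)\le\frac{24}\kappa\sum_{\rho\ge1}\rho^2(1-p)^{\rho-1}\le\frac{48}{\kappa p^3}.$$

In both cases of (b), (15) now gives $\theta=O(1/\kappa)$, which proves the bound on $\gamma_\star$. □

For a fully observed volume, the blur does not have to be wide. When $\nu=3$, (16) gives $W_\infty(\gamma_e-)\le3/\kappa$. For a $3\times3\times3$ blur and $\eta\le q$, (15) gives $S_\infty\ge0.6$, and so $\gamma_\star<1.25\,\gamma_e$. Every true precision above $1.25\,\gamma_e$ is then reported as $\gamma_e=1.08\,(q+4\eta)$.

The experiment in [1] fixes its precisions and is not affected by these results. In that setting, divergence shows that $\eta$ is too small. When a precision is sampled, a steady trace gives no such assurance, and the sampled value should be compared with the edge, which takes one extreme-eigenvalue computation. The limit under conjugate draws, and the case of several unknown precisions, remain open.

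## References

[1] A.-C. Bărbos, F. Caron, J.-F. Giovannelli and A. Doucet. Clone MCMC: parallel high-dimensional Gaussian Gibbs sampling. *NIPS*, 2017.

[2] C. Fox and A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 2017.

[3] M. Johnson, J. Saunderson and A. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. *NIPS*, 2013.

[4] M. Vono, N. Dobigeon and P. Chainais. High-dimensional Gaussian sampling: a review and a unifying approach based on a stochastic proximal point algorithm. *SIAM Review*, 2022.

[5] S. Agapiou, J. M. Bardsley, O. Papaspiliopoulos and A. M. Stuart. Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 2014.

[6] F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

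[7] V. De Bortoli, A. Durmus, M. Pereyra and A. F. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Statistics and Computing*, 2021.

[8] Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston and S. Sabanis. Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.

[9] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[10] A. Damian, E. Nichani and J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.

[11] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter and J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.

[12] T. H. Berlin and M. Kac. The spherical model of a ferromagnet. *Physical Review*, 1952.

[13] M. Kac and J. M. Luttinger. Bose–Einstein condensation in the presence of impurities. *Journal of Mathematical Physics*, 1973.

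[14] B. Leimkuhler and C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Applied Mathematics Research eXpress*, 2013.

[15] S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

[16] L. Mattner and B. Roos. Maximal probabilities of convolution powers of discrete uniform distributions. *Statistics & Probability Letters*, 2008.
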